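# ZERO-SHOT SIZE TRANSFER STOPS AT THE DELETION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivariant graph generators can be trained at one size and evaluated at another, and they have recently produced optimal $C_4$-free graphs at unseen sizes. We determine how good such transferred constructions can be asymptotically. Our model allows attention of any order, any fixed number of discrete sampling steps, arbitrary weights, and logits that grow like $\log n$. At all but countably many logit scales, these generators attain the exponents of the probabilistic deletion method and no more. For every bipartite graph $H$ containing a cycle, an $H$-free output on $N$ vertices has $O(N^{2-1/m_2(H)})$ edges. This gives $O(N^{4/3})$ for $C_4$, where the optimum has order $N^{3/2}$. Ramsey constructions likewise stop at the exponents of Erdős and Spencer. The bounds hold for the best of polynomially many draws, and they also limit random constructions defined by first-order rules. The hypotheses are needed: at one exceptional scale, or with one block repeated $O(\log\log n)$ times, fixed weights produce $C_4$-free graphs with the asymptotically optimal $(\frac12-o(1))n^{3/2}$ edges.

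## 1 INTRODUCTION

Generative models have become a tool for finding extremal graphs (Wagner, 2021; Charton et al., 2024). Their outputs are individual examples, whereas most questions in extremal graph theory concern infinite families. A generator whose weights are shared across sizes could close this gap, since one trained model defines a construction at every order.

Anonymous (2026) gives evidence for this prospect. That work trains an equivariant Pairformer by discrete flow matching and obtains optimal $C_4$-free graphs at orders beyond the training size, before local search. Its theory concerns a single network call on a supplied graph. It explicitly leaves open the power of the full generative process, in which sampling can break symmetries. Can fixed weights keep producing near-extremal graphs as the order grows?

With bounded logits the answer is trivially no, because the output is dense. The question becomes substantial once logits may grow like $\log n$. A generator can then sample sparse graphs, detect rare configurations, single out vertices, and use them to guide later rounds. We show that, at a generic scale, no fixed sequence of these operations improves on the exponent obtained by sampling a random graph and deleting forbidden subgraphs (Table 1).

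Table 1: **The exponents of size transfer.** The middle column is the supremum over size-free generators at generic scales, as determined here.

| Problem | Size-free generators | True exponent |
|---|---|---|
| Edges without $C_4$ | $4/3$ | $3/2$ (Erdős et al., 1966) |
| Edges without $K_{3,3}$ | $3/2$ | $5/3$ (Brown, 1966) |
| Edges without $C_6$ | $6/5$ | $4/3$ (Benson, 1966) |
| Edges without a bipartite $H$ with a cycle | $2-1/m_2(H)$ | open in general |
| $R(r,k)$ as $k\to\infty$ | $(r+1)/2$ | $r-1$ (Bradač, 2026) |

We make three contributions:

1. **A sharp Turán barrier.** We find the best transferable exponent for every bipartite graph containing a cycle (Theorem 1). The main step is an amalgamation argument that produces a copy of $H$ whenever the deletion exponent is exceeded.
2. **A sharp Ramsey barrier.** We do the same for Ramsey graphs, both on and off the diagonal (Theorem 2).
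3. **Constructions beyond the barrier.** We give fixed weights that build asymptotically optimal $C_4$-free graphs from noise, using either a critical scale or $O(\log\log n)$ steps (Theorem 4).

## 2 RELATED WORK

**Limits of graph networks.** Networks with averaging become asymptotically constant on many random inputs (Adam-Day et al., 2024; 2025). Jamadandi et al. (2026) show that several denoiser architectures send an Erdős–Rényi graph to an approximately Erdős–Rényi graph. Our generators need not behave this way, because scaled attention detects rare structures. They can output, for example, blow-ups and powers of sparse random graphs. We bound the extremal quality of all their outputs.

**Logic of sparse random graphs.** Appendices A and B adapt the closure method of Shelah & Spencer (1988) and the extension counts of Spencer (1990) to repeated sampling. The closest neural result is the convergence law of Benedikt & Zhukovskii (2026) for averages and maxima on $G(n,n^{-\alpha})$ with $\alpha$ irrational. Dimension functions and free amalgams come from Hrushovski (1993), and were connected to random graphs by Baldwin & Shelah (1997). Our contribution is the extremal theory built on these tools in Appendices C and D.

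**The deletion bound.** Bradač (2026) records the expectation that purely probabilistic constructions are unlikely to pass the deletion exponent for cliques. His improvement and that of Mattheus & Verstraete (2024) use finite geometry. However, overlaid random blow-ups (Hefty et al., 2025) do pass the deletion exponent for Ramsey numbers of long odd cycles (Campos et al., 2025). Restrictions on other kinds of Turán constructions appear in Blagojević et al. (2013) for hypersurfaces and in Eleftheriou & Papadopoulos (2025) for several model-theoretic settings. We know of no earlier theorem identifying the deletion exponent as the limit of a general class of random constructions.

## 3 METHOD

### 3.1 SIZE-FREE GENERATORS

A *feature* of arity $k\ge0$ is a function $[n]^k\to\mathbb R$. The only initial feature is the equality indicator. A **size-free generator** is a finite list of instructions, independent of $n$, of the following four kinds. Each creates features from earlier ones.

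**Pointwise update.** Set $F(\bar x)=f(F_1(\bar x^1),\dots,F_m(\bar x^m))$. Here $f$ is locally Lipschitz and each $\bar x^i$ is a list of entries of $\bar x$. Constants are allowed.

**Attention.** For features $U,W,V$, set
$$F(\bar x)=\frac{\sum_y e^{U(\bar x,y)}\,n^{W(\bar x,y)}\,V(\bar x,y)}{\sum_y e^{U(\bar x,y)}\,n^{W(\bar x,y)}}.\tag{1}$$

**Maximum.** Set $F(\bar x)=\max_yV(\bar x,y)$.

**Sampling.** Fix $k\ge1$ and finitely many colors. The *sites* are either all $k$-subsets of $[n]$ or all $k$-tuples with distinct entries. Conditional on the past, each site $\sigma$ independently receives color $c$ with probability proportional to
$$e^{U_c(\sigma)}\,n^{sW_c(\sigma)}.\tag{2}$$
For unordered sites, the features $U_c,W_c$ are averaged over orderings. The new features are the color indicators, set to zero on tuples with repeated entries.

The *scale* $s>0$ is a parameter of the run. The output graph $G$ is specified by two features that always take values in $\{0,1\}$. One selects a vertex set $V(G)\subseteq[n]^k$, and the other gives a symmetric, irreflexive adjacency relation on it. Usually $V(G)=[n]$. Allowing tuples also captures products, line graphs and overlaid blow-ups.

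### 3.2 MODELS COVERED

**Flow matching.** In the Pairformer of Anonymous (2026), affine maps, layer normalization, gates, activations and transposition are pointwise updates. Triangle attention is (1) with $W=0$. A flow step samples a retention coin and a fresh color for each pair, then selects between the old and fresh colors. The whole 64-step sampler is therefore size-free.

The class also allows attention logits multiplied by $\log n$ (Chiang & Cholak, 2022), output logits multiplied by $s\log n$, sparse or masked initial noise, higher-order attention, and memory across steps. Nothing is assumed about training.

**Random constructions.** Pointwise updates and maxima evaluate every first-order formula on Boolean features. Any fixed number of first-order sampling and repair rounds is thus included. One such round deletes every edge that lies in a copy of $H$.

### 3.3 GRAPH OBJECTIVES

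Write $v(G)$ and $e(G)$ for the numbers of vertices and edges. For a graph $H$ containing a cycle, define
$$m_2(H)=\max_{H'\subseteq H,\ v(H')\ge3}\frac{e(H')-1}{v(H')-2},\qquad \beta=\frac1{m_2(H)}\in(0,1).$$
The deletion method gives $H$-free graphs with $\Omega(n^{2-\beta})$ edges, and $H$-free graphs with independence number $n^{\beta+o(1)}$. We have $\beta=2/3$ for $C_4$ and $\beta=2/(r+1)$ for $K_r$.

Given a generator, let $\mathbb F$ be the smallest subfield of $\mathbb R$ closed under $\exp$ and under the generator's pointwise maps. This field is countable. We call the scale $s$ **generic** if $s\notin\mathbb F$.

## 4 RESULTS

### 4.1 EDGE MAXIMIZATION

**Theorem 1 (Turán barrier).** *Fix a size-free generator, a generic scale, a bipartite graph $H$ containing a cycle, and $D>0$. There is a constant $C$ such that, with probability $1-O(n^{-D})$, either*
$$e(G)\le C\,v(G)^{2-1/m_2(H)},$$
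*or at least $e(G)/C$ edges must be deleted to make $G$ $H$-free.*

Since $D$ is arbitrary, the conclusion holds simultaneously for any polynomial number of draws.

The proof first shows that each adjacency is decided by a bounded configuration of sampled colors. We then glue copies of one such configuration along the edges of $H$. Direct gluing can fail. For instance, a blow-up of a sparse $C_4$-free graph may have many edges, yet all its four-cycles revisit a vertex class. We therefore choose a part of the configuration that all copies will share. A maximal choice makes the gluing succeed whenever the deletion exponent is exceeded (Appendix C).

### 4.2 RAMSEY CONSTRUCTION

**Theorem 2 (Ramsey barrier).** *Fix a size-free generator with $V(G)=[n]$, a generic scale, and $D>0$.*

*(a) For every graph $H$ containing a cycle, there is $C$ such that, with probability $1-O(n^{-D})$, $G$ contains $H$ or an independent set of size at least $n^{1/m_2(H)}/C$.*

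*(b) For all $p,\eta\in(0,1)$, with probability $1-O(n^{-D})$, $G$ contains a clique of size at least $(2-\eta)\log_{1/p}n$ or an independent set of size at least $(2-\eta)\log_{1/(1-p)}n$.*

Part (a) confines lower bounds on $R(r,k)$ to the exponent $(r+1)/2$ of Spencer (1977). Part (b) confines diagonal bounds to the $2^{(1/2+o(1))k}$ of Erdős (1947). It also rules out the exponential improvement of Ma et al. (2025) when the two forbidden sizes have a fixed ratio.

**Almost every weight vector.** Suppose a network depends continuously on weights $(\theta_0,\theta_1)$, where $\theta_1$ is a linear readout used only to produce the sampling logits $W_c$. Running at scale $s$ is the same as running $(\theta_0,s\theta_1)$ at scale one. The weights for which either theorem fails at scale one form a Borel set that meets every such ray in a countable set. By Fubini's theorem in polar coordinates, this set has measure zero. Any training procedure whose output has a density thus obeys both barriers almost surely, whether it uses denoising or rewards.

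### 4.3 THE BARRIERS ARE ATTAINED

The graph $G(n,p)$ matches Theorem 2(b). The classical deletion construction matches the other two exponents as $s$ decreases to $\beta$.

**Proposition 3 (attainment).** *For every $H$ containing a cycle, there is a size-free generator whose output is always an $H$-free graph on $[n]$. For each $s\in(\beta,1)$, with probability $1-o(1)$, this graph has $(\frac12-o(1))n^{2-s}$ edges and independence number $O(n^s\log n)$.*

### 4.4 GENERATING BEYOND THE BARRIER

Equivariance and fixed weights do not by themselves prevent algebraic constructions.

**Theorem 4 (asymptotically optimal transfer).** *Each of the following can output, with probability $1-o(1)$, a $C_4$-free graph on $[n]$ with $(\frac12-o(1))n^{3/2}$ edges:*

*(a) one size-free generator at scale $s=1$;*

*(b) one fixed instruction list, with a single block repeated $\lceil\log_2\log n\rceil$ times, at every scale $s\in[1,2]$.*

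The maximum possible count is $(\frac12+o(1))n^{3/2}$ (Erdős et al., 1966). Hence neither the generic scale nor the bounded length can be dropped from Theorem 1. Both constructions use sampled noise to number almost all vertices, and then compute a finite-field graph from those numbers (Appendix E).

## 5 CONCLUSION AND LIMITATIONS

Generic size-free generators have exactly the asymptotic exponents of the classical random constructions. Optimal $C_4$-free outputs at a range of unseen sizes therefore cannot persist at all sizes. Increasing width, depth or attention order by a fixed amount does not change this. A slowly growing number of steps can change it.

**Limitations.** The results are asymptotic and assume exact arithmetic. Their thresholds depend on the generator and may be very large, so they do not predict where a given checkpoint stops working. They cover raw outputs and boundedly many repair rounds, but not unbounded local search, continuous noise or unnormalized sums. Theorem 2 requires $V(G)=[n]$, and the construction of Campos et al. (2025) suggests that this matters for odd cycles. The generators in Theorem 4 use higher-order features and hand-chosen weights. We do not show that training finds them.

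**Reproducibility statement.** The appendices prove all four results and state the external theorems they use. No computation is required.

**AI use statement.** This paper was written by an AI model. Its proofs have not been formally verified.

## A COLORED RANDOM STRUCTURES

### A.1 DIMENSION AND CLOSURE

A *signature* is a finite list of layers. Each layer specifies a kind of site, as in Section 3.1, and finitely many colors with parameters $\kappa_c>0$ and $\alpha_c\ge0$. Colors with $\alpha_c=0$ are *free*, and their $\kappa_c$ sum to one in each layer. We assume that the signature is *generic*: no nonnegative integer combination of the $\alpha_c$ is a positive integer.

A *structure* on a finite set colors every site in every layer. Subsets carry the induced structure. An *embedding* is a color-preserving injection, and it is *over $A$* if it fixes $A$ pointwise. Juxtaposition of sets or tuples inside a set function denotes their union. Define
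$$\delta(A)=|A|-\sum_{\sigma\text{ in }A}\alpha_{\mathrm{color}(\sigma)},\qquad \delta(B/A)=\delta(AB)-\delta(A).$$
For $A\subseteq B$, let $\kappa(B/A)$ be the product of $\kappa_{\mathrm{color}(\sigma)}$ over the sites in $B$ that are not in $A$.

Since $\alpha_c\ge0$, the function $\delta$ is submodular:
$$\delta(B/A)\le\delta(B/A\cap B).\tag{3}$$
Only finitely many nonnegative integer combinations of the $\alpha_c$ have distinct values in $[0,t+1]$. Genericity therefore gives $\gamma_t>0$ with
$$|\delta(B/A)|\ge\gamma_t\quad\text{whenever }1\le|B\setminus A|\le t.\tag{4}$$

Call $A$ *$t$-closed* in $M$ if $\delta(X/A)>0$ for all $X\subseteq M$ with $1\le|X\setminus A|\le t$. If this holds for every $t$, call $A$ *closed* and write $A\le M$. We allow $t=\infty$ below to mean closed.

**Lemma 5 (closure).**

*(i) If $A$ is $t$-closed in $M$ and $B\subseteq M$, then $A\cap B$ is $t$-closed in $B$.*

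*(ii) If $A$ is $t$-closed in $B$ and $B$ is $t$-closed in $M$, then $A$ is $t$-closed in $M$.*

*(iii) Intersections of $t$-closed sets are $t$-closed, so each $X$ has a least $t$-closed superset $\mathrm{cl}_t(X)$. Computing it inside any subset $B\supseteq\mathrm{cl}_t(X)$ gives the same result.*

*Proof.* For (i), take $A\cap B\subsetneq X\subseteq B$ with at most $t$ new vertices. Then $\delta(X/A\cap B)\ge\delta(X/A)>0$ by (3).

For (ii), take $X\supsetneq A$ with at most $t$ new vertices. By (3), $\delta(X/A)\ge\delta(X/B)+\delta(X\cap B/A)$. Both terms are nonnegative and at least one is positive.

The first claim of (iii) follows from (i) and (ii). The closure computed in $B$ lies in $\mathrm{cl}_t(X)$ and is $t$-closed there. By (ii) it is $t$-closed in $M$, so the two closures agree. □

The *$t$-type* $\mathrm{tp}_t(\bar x)$ is the isomorphism class of $(\mathrm{cl}_t(\bar x),\bar x)$. By Lemma 5(iii), it determines the $t'$-type of every list of entries of $\bar x$ for $t'\le t$.

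Inside a fixed finite structure, write $\mathrm{cl}=\mathrm{cl}_\infty$. A superset of $X$ minimizing $\delta$ is closed by (4). It therefore contains $\mathrm{cl}(X)$, and equals it because $\mathrm{cl}(X)$ is closed. Hence
$$d(X):=\delta(\mathrm{cl}(X))=\min_{Y\supseteq X}\delta(Y).$$
The function $d$ is monotone. Applying (3) to closures shows that it is submodular. Write $d(X/Q)=d(XQ)-d(Q)$.

### A.2 COUNTING EXTENSIONS

Fix $D>0$, and call an event *negligible* if its probability is $O(n^{-D})$. The symbol $\approx$ means equality up to a factor $1+O(n^{-\varepsilon})$ for some $\varepsilon>0$. All constants are independent of $n$, of the outcome, and of the vertices concerned.

A random structure $M$ on $[n]$ is *sandwiched* if there are independent uniform seeds $\xi_\sigma\in[0,1]$, one per site and layer, and deterministic intervals $\mathcal I_c^-\subseteq\mathcal I_c^+$ with the following properties. Both intervals have length $\approx\kappa_cn^{-\alpha_c}$. The intervals $\mathcal I_c^-$ of one layer are disjoint. Outside a negligible event, all sites satisfy
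$$\xi_\sigma\in\mathcal I_c^-\ \Longrightarrow\ \mathrm{color}(\sigma)=c\ \Longrightarrow\ \xi_\sigma\in\mathcal I_c^+.$$

**Lemma 6 (extension counts).** *Let $M$ be sandwiched and fix $L$. Outside a negligible event:*

*(i) every $A\subseteq M$ with $|A|\le L$ has $\delta(A)\ge-D$;*

*(ii) for every $A\subseteq M$ and every abstract extension $B$ with $A\le B$ and $|B|\le L$, the number of embeddings of $B$ in $M$ over $A$ is $\approx\kappa(B/A)n^{\delta(B/A)}$.*

*Proof.* For a fixed structure $A$, the expected number of injections whose seeds all lie in the prescribed upper intervals is $O(n^{\delta(A)})$. This proves (i).

For (ii), fix abstract structures $A\le B$ and an injection of $A$ into $[n]$. For each extension $\varphi$ to an injection of $B$, let $Y_\varphi$ indicate that all sites not in $A$ have seeds in the prescribed intervals. Use either lower intervals throughout or upper intervals throughout. The two resulting sums $Y=\sum_\varphi Y_\varphi$ bracket the desired count. Each has mean $\mu\approx\kappa(B/A)n^{\delta(B/A)}$.

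Expand $\mathbb E(Y-\mu)^{2r}$ as a sum over $(\varphi_1,\dots,\varphi_{2r})$. Join two indices when their images of $B\setminus A$ meet. A term vanishes if this graph has an isolated vertex. Otherwise the graph has at most $r$ components. After reordering, at least $r$ indices are then joined to an earlier index.

Let $S_i\subseteq B\setminus A$ be the set that $\varphi_i$ maps into earlier images. Let $p_i$ be the product of interval lengths over the sites of $B$ not in $AS_i$. The images of these sites are distinct for different $i$, and $\mathbb EY_{\varphi_i}\le p_i$. The term therefore has absolute value at most $2^{2r}\prod_ip_i$. Given $S_i$ and the earlier maps, there are $O(n^{|B\setminus AS_i|})$ choices of $\varphi_i$, and
$$n^{|B\setminus AS_i|}p_i=O(n^{\delta(B/AS_i)})=O(\mu n^{-\delta(S_i/A)}).$$
Since $A\le B$, each nonempty $S_i$ has $\delta(S_i/A)\ge\gamma_L$. Thus $\mathbb E(Y-\mu)^{2r}=O(\mu^{2r}n^{-r\gamma_L})$, and
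$$\Pr\big(|Y-\mu|>n^{-\gamma_L/4}\mu\big)=O(n^{-r\gamma_L/2}).$$
Choose $r$ large and take a union bound over the $O(n^L)$ cases. □

From now on we work on this event, with $L$ larger than all the bounded sets under discussion.

**Lemma 7 (bounded closures and closed copies).**

*(i) Every $k$-tuple has $|\mathrm{cl}_t(\bar x)|\le b(k,t):=k+t\lceil(k+D)/\gamma_t\rceil$.*

*(ii) Let $R$ be a bounded $T$-closed subset of $M$. If $R\le B$ and $|B\setminus R|+t\le T$, then only $O(n^{\delta(B/R)-\gamma_t})$ embeddings of $B$ over $R$ have an image that is not $t$-closed.*

*Proof.* For (i), start from $\bar x$. While the current set is not $t$-closed, add at most $t$ vertices that lower $\delta$ by at least $\gamma_t$. The value starts at most $k$ and stays at least $-D$, which bounds the number of steps.

For (ii), such an embedding extends to an embedding of some $B'\supseteq B$ with at most $t$ further vertices and $\delta(B'/B)\le-\gamma_t$. Since $R$ is $T$-closed in $M$, we have $R\le B'$. Apply Lemma 6(ii) to the finitely many possible $B'$. □

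In particular, the $t$-types of $k$-tuples lie in a finite set independent of $n$.

**Lemma 8 (type counts).** *Let $\tau$ be a $t$-type of $(k+j)$-tuples from this finite set, and let $T\ge b(k+j,t)+t$. For a $k$-tuple $\bar x$, put $R=\mathrm{cl}_T(\bar x)$. Then*
$$\#\{\bar y\in[n]^j:\mathrm{tp}_t(\bar x\bar y)=\tau\}\approx\sum_{(B,\bar z)}\frac{\kappa(B/R)}{\mathrm{aut}(B,\bar z)}\,n^{\delta(B/R)}.\tag{5}$$
*The sum is over isomorphism classes over $R$ such that $R\le B$ and, computed in $B$, we have $B=R\cup\mathrm{cl}_t(\bar x\bar z)$ and $\mathrm{tp}_t(\bar x\bar z)=\tau$. The denominator counts automorphisms fixing $R$ and $\bar z$ pointwise. An empty sum means that the count is zero.*

*Proof.* Call an embedding $\varphi$ of $B$ over $R$ *exact* if its image is $R\cup\mathrm{cl}_t(\bar x\,\varphi(\bar z))$. By Lemma 5(iii), an exact embedding produces a tuple of type $\tau$. Conversely, each such tuple $\bar y$ determines one class, that of $(R\cup\mathrm{cl}_t(\bar x\bar y),\bar y)$. It arises from exactly $\mathrm{aut}(B,\bar z)$ exact embeddings. Every embedding with a $t$-closed image is exact, so Lemmas 6(ii) and 7(ii) give (5). □

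## B FEATURES ARE DETERMINED BY BOUNDED CLOSURES

**Proposition 9 (locality).** *Fix a size-free generator, a generic scale and $D>0$. Its run can be coupled with a sandwiched structure $M$ of a fixed generic signature so that the following holds. There are $t$ and $\varepsilon>0$ such that, outside a negligible event, every feature satisfies*
$$F(\bar x)=F^*(\mathrm{tp}_t(\bar x))+O(n^{-\varepsilon})\quad\text{for all }\bar x.$$
*The function $F^*$ is independent of $n$. Its values and all $\kappa_c$ lie in $\mathbb F$, and all $\alpha_c$ lie in $s\mathbb F$.*

*Proof.* We induct on the instructions, starting from the empty signature. At each step we may increase $t$ and decrease $\varepsilon$.

*Pointwise updates.* The type of $\bar x$ determines the types of all argument lists. The claim follows because $f$ preserves $\mathbb F$ and is Lipschitz near the finitely many limiting arguments.

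*Attention and maxima.* Group the vertices $y$ by $\tau=\mathrm{tp}_t(\bar xy)$. By Lemma 8, each group is empty or has size $\approx\kappa_\tau n^{d_\tau}$ with $0<\kappa_\tau\in\mathbb F$. These data depend only on $\mathrm{tp}_T(\bar x)$. For a maximum, take the largest $V^*(\tau)$ over nonempty groups.

For attention, the total weight of a nonempty group is $\approx\kappa_\tau e^{U^*(\tau)}n^{d_\tau+W^*(\tau)}$, because $n^{O(n^{-\varepsilon})}\approx1$. Let $\mathcal T$ be the set of groups with the largest exponent $d_\tau+W^*(\tau)$. Up to a polynomially small error, (1) equals
$$\frac{\sum_{\tau\in\mathcal T}\kappa_\tau e^{U^*(\tau)}V^*(\tau)}{\sum_{\tau\in\mathcal T}\kappa_\tau e^{U^*(\tau)}}\in\mathbb F.$$

*Sampling.* The type of a site determines a limiting logit vector $(u_c,w_c)_c$ from a finite list. Add one layer, with fresh seeds, for each vector in the list. Its parameters are
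$$\alpha_c=s\Big(\max_{c'}w_{c'}-w_c\Big),\qquad \kappa_c=\frac{e^{u_c}}{\sum_{c':\alpha_{c'}=0}e^{u_{c'}}}.$$
The enlarged signature is generic. Indeed, if an element of $s\mathbb F$ were a positive integer, then $s$ would lie in $\mathbb F$.

Assign each site to the layer of its limiting vector, or to the first new layer if its type is not on the list. In the assigned layer, color it with the true probabilities (2), and use this color in the run. In each other new layer, use probabilities proportional to that layer's $e^{u_c}n^{sw_c}$. The assignment depends only on the past, so the run has the correct law. Outside a negligible event, all probabilities used are $\approx\kappa_cn^{-\alpha_c}$.

To realize these draws from the seeds, divide $[0,1]$ into consecutive intervals in order of decreasing $\alpha_c$. Both endpoints of the interval for $c$ are then within $O(n^{-\alpha_c-\varepsilon})$ of deterministic positions. Shrinking and enlarging the deterministic intervals shows that $M$ is sandwiched.

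Adding layers can only decrease $\delta(X/A)$. A set that is $t$-closed for the new signature is therefore $t$-closed for the old one, and new types determine old types. The new type of a site thus determines both its assigned layer and its color in that layer. This proves the claim for the old features and for the new indicators. □

**Scope.** For large $n$, a Boolean feature is *exactly* constant on each type. The remaining proofs of Theorems 1 and 2 use only this fact and the sandwiched structure. Genericity of $s$ was needed only to make the signature generic. Both theorems therefore also hold for graphs defined by first-order formulas from finitely many independent random hypergraphs, each of constant density or density $n^{-\alpha_i}$. The only requirement is that no nonnegative integer combination of the $\alpha_i$ is a positive integer.

## C AMALGAMATION AND THE TURÁN BOUND

In Sections C.1 and C.2, $E$ is a finite structure and $d$ is computed in $E$. Define
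$$I(X;Y\mid Q)=d(X/Q)+d(Y/Q)-d(XY/Q).$$
Since $d$ is monotone and submodular, $I$ is nonnegative and increasing in both $X$ and $Y$. It plays the role of mutual information.

Call closed sets $A,B\le E$ *balanced over* $Q=A\cap B$ if
$$I(X;Y\mid Q)\le\beta\min\{d(X/Q),d(Y/Q)\}\quad\text{for all }X\subseteq A,\ Y\subseteq B.\tag{6}$$

### C.1 CHOOSING THE SHARED PART

Fix tuples $\bar x,\bar y$ in $E$. Call a closed set $Q$ *rich* if
$$I(\bar x;\bar y\mid Q)<\beta\min\{d(\bar x/Q),d(\bar y/Q)\}.$$

**Lemma 10 (maximal rich sets give balance).** *Let $Q$ be an inclusion-maximal rich set. Put $A=\mathrm{cl}(Q\bar x)$ and $B=\mathrm{cl}(Q\bar y)$. Then $A\cap B=Q$, the sets $A,B$ are balanced over $Q$, and neither tuple is contained in $Q$.*

*Proof.* Write $a=d(A/Q)$, $a'=d(B/Q)$ and $I_0=I(A;B\mid Q)$. Richness says that $0\le I_0<\beta\min(a,a')$. In particular, neither tuple lies in $Q$.

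Suppose that some $X\subseteq A$ has $I_1:=I(X;B\mid Q)>\beta a_1$, where $a_1=d(X/Q)$. Then $X\not\subseteq Q$, so $Q'=\mathrm{cl}(QX)$ strictly contains $Q$. The definitions give
$$d(\bar x/Q')=a-a_1,\qquad d(\bar y/Q')=a'-I_1,\qquad I(\bar x;\bar y\mid Q')=I_0-I_1.$$
We have $I_0-I_1<\beta(a-a_1)$ by the choice of $X$. We also have $I_0-I_1<\beta a'-I_1\le\beta(a'-I_1)$, since $\beta<1$. Thus $Q'$ is rich, contradicting maximality.

It follows that $I(X;Y\mid Q)\le I(X;B\mid Q)\le\beta\,d(X/Q)$ for all $X\subseteq A$ and $Y\subseteq B$. Exchanging the two sides proves (6). Finally, take $X=Y=A\cap B$ in (6). This gives $d(X/Q)\le\beta\,d(X/Q)$, so $d(X/Q)=0$. Since $Q$ is closed, $X=Q$. □

### C.2 GLUING ALONG A GRAPH

Let $A,B$ be balanced over $Q$. Orient $H$, and assume it has no isolated vertices. Suppose each vertex $u$ is given a structure $A_u\supseteq Q$, with these sets disjoint outside $Q$. Suppose also that each arc $uv$ comes with isomorphisms $A\to A_u$ and $B\to A_v$ over $Q$.

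For each arc, extend these maps to a copy $E_{uv}$ of $E$, using new vertices for $E\setminus AB$. Two such copies meet in $Q$ or in one set $A_u$, where their colors agree. Give a free color to every site that lies in no copy. Call the resulting structure $E^H$.

**Lemma 11 (gluing preserves closures).** *Every $E_{uv}$ is closed in $E^H$.*

*Proof.* Fix an arc $u_0v_0$, and let $S$ be the closure of $E_{u_0v_0}$ in $E^H$. Put $\lambda_u=\delta(S\cap A_u/Q)$. By Lemma 5, $S\cap A_u$ is closed in each copy of $E$ at $u$. Hence $\lambda_u=d(S\cap A_u/Q)\ge0$ in that copy.

Counting each vertex and each nonfree site once gives
$$\delta(S/Q)=\sum_u\lambda_u+\sum_{uv}\big(\delta(S\cap E_{uv}/Q)-\lambda_u-\lambda_v\big).\tag{7}$$
Apply (6) in $E_{uv}$ with $X=S\cap A_u$ and $Y=S\cap A_v$. Since $d$ is a minimum over supersets,
$$\delta(S\cap E_{uv}/Q)\ge d(XY/Q)\ge\lambda_u+\lambda_v-\beta\min(\lambda_u,\lambda_v).$$
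Use this in (7) for every arc other than $u_0v_0$. We obtain
$$\delta(S/E_{u_0v_0})\ge\sum_{u\ne u_0,v_0}\lambda_u-\beta\sum_{uv\ne u_0v_0}\min(\lambda_u,\lambda_v).$$
For $\lambda\ge0$, let $H_\lambda$ be the subgraph induced by $\{u:\lambda_u>\lambda\}\cup\{u_0,v_0\}$. The right side is at least
$$\int_0^\infty\Big(v(H_\lambda)-2-\beta\big(e(H_\lambda)-1\big)\Big)\,d\lambda.$$
The integrand is zero when $v(H_\lambda)=2$, and is otherwise nonnegative because $\beta=1/m_2(H)$. Thus $\delta(S)\ge\delta(E_{u_0v_0})$. The closure minimizes $\delta$, so equality holds. By (4), $S=E_{u_0v_0}$. □

### C.3 PROOF OF THEOREM 1

We may assume that $G$ has an edge. We may also remove isolated vertices from $H$, since outputs with $v(G)<v(H)$ satisfy the bound for large $C$.

Apply Proposition 9, so that membership in $V(G)$ and adjacency are determined by $t$-types. Put $b=b(2k,t)$, choose $T\ge e(H)b+t$, and let $R=\mathrm{cl}_T(\varnothing)$.

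*Counting edges and vertices.* Each ordered edge $(\bar x,\bar y)$ gives a structure $E=R\cup\mathrm{cl}_t(\bar x\bar y)$ with $R\le E$. Choose an edge that maximizes $\mu=\delta(E/R)$. There are boundedly many isomorphism classes of $(E,\bar x,\bar y)$ over $R$, so Lemma 6(ii) gives
$$e(G)=O(n^\mu).\tag{8}$$

Compute $d$ in the chosen $E$. The closure of $R\bar x\bar y$ in $E$ is all of $E$, so $d(\bar x\bar y/R)=\mu$. Let $\nu\ge\nu'$ be the two numbers $d(\bar x/R)$ and $d(\bar y/R)$ in decreasing order.

Every tuple with the $t$-type of $\bar x$ is a vertex of $G$. In formula (5) for the number of these tuples, one term comes from $R\cup\mathrm{cl}_t(\bar x)$. Its exponent is at least $d(\bar x/R)$. The same applies to $\bar y$, so
$$v(G)=\Omega(n^\nu).\tag{9}$$
If $\mu\le(2-\beta)\nu$, then (8) and (9) give the first alternative of the theorem.

*Finding copies of $H$.* Otherwise,
$$I(\bar x;\bar y\mid R)=\nu+\nu'-\mu<\nu'-(1-\beta)\nu\le\beta\nu'.$$
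Thus $R$ is rich. Choose a maximal rich set $Q\supseteq R$ and take $A,B$ from Lemma 10. Orient $H$ from one side of its bipartition to the other. Use copies of $A$ on the first side and copies of $B$ on the second, and form $E^H$.

Let $\bar z_u$ be the copy of $\bar x$ or $\bar y$ in $A_u$. These tuples are distinct, because each has an entry in $A_u\setminus Q$. By Lemma 11, $R\le E_{uv}\le E^H$. Also $|E^H\setminus R|+t\le T$. Lemmas 6(ii) and 7(ii) therefore give $\Omega(n^{\delta(E^H/R)})$ embeddings of $E^H$ over $R$ with a $t$-closed image.

Under any such embedding, each $E_{uv}$ is $t$-closed in $M$. The image of $(\bar z_u,\bar z_v)$ then has the same $t$-type as $(\bar x,\bar y)$, so it is an edge of $G$. Each embedding thus yields a copy of $H$.

*Resistance to deletion.* Fix an arc $uv$ and an ordered edge $(\bar x',\bar y')$ of $G$. Any of these embeddings that sends $(\bar z_u,\bar z_v)$ to this edge maps $E_{uv}$ onto $R\cup\mathrm{cl}_t(\bar x'\bar y')$. There are $O(1)$ possible restrictions to $E_{uv}$. Each has $O(n^{\delta(E^H/R)-\mu})$ extensions, by Lemmas 11 and 6(ii). Destroying all the copies therefore requires $\Omega(n^\mu)$ edge deletions, which is $\Omega(e(G))$ by (8).

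Only finitely many configurations can occur in this argument, so one constant $C$ works for all outcomes outside a negligible event. □

## D RAMSEY CONSTRUCTION

Apply Proposition 9 and put $b=b(2,t)$. Choose $T\ge b+t+2$, and in part (a) also $T\ge e(H)b+t$. Let $R=\mathrm{cl}_T(\varnothing)$.

Fix a one-vertex extension $A_0$ of $R$ whose new sites all have free colors. Let $V_0$ be the set of vertices $x$ for which $R\cup\{x\}$ is $b$-closed and isomorphic to $A_0$ over $R$. Since $\delta(A_0/R)=1$, Lemmas 6 and 7 give $|V_0|=\Omega(n)$.

**Proof of Theorem 2(a).** Again assume that $H$ has no isolated vertices. For an edge $xy$ inside $V_0$, put $E=R\cup\mathrm{cl}_t(xy)$. The sets $A=R\cup\{x\}$ and $B=R\cup\{y\}$ are closed in $E$ and isomorphic over $R$.

Suppose that some such edge has $\delta(E/R)\ge2-\beta$. Then $I(x;y\mid R)\le\beta$ and $d(x/R)=d(y/R)=1$, so $A,B$ are balanced over $R$. Because $A$ and $B$ are isomorphic, we can form $E^H$ for any orientation of $H$, whether or not $H$ is bipartite. As in Appendix C.3, an embedding with a $t$-closed image exists and gives a copy of $H$ in $G$.

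If there is no such edge, Lemma 6(ii) shows that $V_0$ spans $O(n^{2-\beta})$ edges. Turán's theorem then gives an independent set of size $\Omega(n^\beta)$. □

Part (b) uses a robust form of the usual clique estimate.

**Lemma 12 (robust cliques).** *Fix $p,\eta,\varepsilon,c\in(0,1)$ and put $k=\lceil(2-\eta)\log_{1/p}n\rceil$. With probability $1-n^{-\omega(1)}$, the following holds in $G(n,p)$. For every set $V_0$ of at least $cn$ vertices and every set $Z$ of at most $n^{2-\varepsilon}$ pairs, some $k$-clique in $V_0$ contains no pair of $Z$.*

*Proof.* Fix $V_0$ and $Z$, and put $m=|V_0|$. All but an $O(k^2n^{-\varepsilon})$ fraction of the $k$-subsets of $V_0$ avoid $Z$. Let $\mu$ be the expected number of cliques among these subsets. Let $\Delta$ be the expected number of ordered pairs of such cliques sharing an edge, including equal pairs. Then
$$\frac{\Delta}{\mu^2}\le2\sum_{j=2}^k\Big(\frac{k^2}m\Big)^jp^{-\binom j2}=O\Big(\frac{k^5}{n^2}\Big).$$
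Indeed, the summands are log-convex in $j$, the first is $O(k^4/n^2)$, and the last is $n^{-\omega(1)}$. Janson's inequality bounds the probability of no such clique by $e^{-\mu^2/\Delta}$ (Janson et al., 2000, Theorem 2.18). This is $\exp(-\Omega(n^2/\log^5n))$. There are only $\exp(O(n^{2-\varepsilon}\log n))$ choices of $(V_0,Z)$. □

**Proof of Theorem 2(b).** For $x<y$ outside $R$, the *pattern* of $(x,y)$ lists the colors of the sites in $R\cup\{x,y\}$ that contain both $x$ and $y$. A pattern is free if all these colors are free. Give it the product of their $\kappa_c$ as its weight. The weights of the free patterns sum to one.

Let $Z$ consist of the pairs in $V_0$ with a free pattern for which $R\cup\{x,y\}$ is not $t$-closed. Lemma 7(ii) gives $|Z|=O(n^{2-\gamma_t})$. For every other pair in $V_0$ with a free pattern, the pattern determines the $t$-type and hence adjacency. The free patterns therefore split into edge patterns and nonedge patterns. Either the former have total weight at least $p$, or the latter have total weight at least $1-p$. By symmetry, assume the first case, and let $\mathcal P$ be the set of edge patterns.

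Join $x,y\notin R$ in an auxiliary graph $\Gamma_{R,\mathcal P}$ when their seeds lie in the lower intervals of some pattern in $\mathcal P$. Different pairs use different seeds. For each deterministic choice of $(R,\mathcal P)$, this is therefore a binomial random graph of density at least $p-o(1)$. There are polynomially many choices, so Lemma 12 holds for all of them at once, with any fixed density below $p$ and with $\eta/2$ in place of $\eta$. Taking that density close to $p$ gives a clique of the required size in $V_0$ that avoids $Z$. Since $M$ is sandwiched, it is a clique of $G$. □

## E CONSTRUCTIONS

Probabilistic statements in this appendix hold with probability $1-o(1)$.

### E.1 PROOF OF PROPOSITION 3

Choose a minimal subgraph $H_0\subseteq H$ with $m_2(H_0)=m_2(H)$. It is strictly 2-balanced. Sample $G(n,p)$ with $p=1/(1+n^s)$ and delete every edge lying in a copy of $H_0$. As $s>\beta$, the expected number of copies is $o(n^2p)$. This proves the edge count.

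We use Theorem 3 and Remark 4 of Guo & Warnke (2019). For every sufficiently large $C$ and sufficiently small $c=c(C)>0$, they concern $G(N,p')$ with $N=\lfloor c(k/\log k)^{m_2(H_0)}\rfloor$ and $p'=C(\log k)/k$. They show that every $k$-set spans at least $\frac34\binom k2p'$ edges, of which at most $\frac14\binom k2p'$ lie in copies of $H_0$.

Choose $k=\Theta(n^s\log n)$ with $p'\le p\le2p'$. Since $s>\beta$, we have $N\ge n$ for large $n$. Both estimates pass to induced subgraphs, and both counts increase with the edge probability. Apply the first estimate at $p'$ and the second at $2p'$. Every $k$-set then retains an edge. □

### E.2 PROOF OF THEOREM 4

Shelah & Spencer (1988) use rational exponents to define arithmetic on small sets. Babai et al. (1980) identify vertices by their adjacencies to a few vertices ordered by degree. We combine these ideas to define arithmetic on almost all of $[n]$.

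**Step 1: Calibration.** We construct features $w,\lambda$ of arity zero such that $\Lambda:=n^{s\lambda}$ satisfies
$$(\log n)^{2/3}\le\Lambda\le(\log n)^3,\qquad n^{1-sw}=\Lambda^{o(1)}.\tag{10}$$

First, let $S$ be a set given by a Boolean feature, possibly depending on other vertices. Attend over $y$ with $U=0$, $W=3\cdot\mathbf 1_{y\in S}$ and $V=\mathbf 1_{y=z}$, then maximize over $z$. For nonempty $S$ the result is
$$\rho(S)=\frac{n^3}{|S|n^3+n-|S|}=\frac1{|S|}+O(n^{-2}).$$
Set $\rho(\varnothing)=2$ by a first-order test.

For part (a), take $w=1$ and sample $G(n,1/(n+1))$. Its maximum degree is $(1+o(1))\log n/\log\log n$ (Frieze & Karoński, 2016, Chapter 3). Let $\lambda$ be the minimum of $\rho$ over all neighborhoods. Then $\Lambda=(\log n)^{1+o(1)}$, and (10) holds.

For part (b), start with $(w,h,\lambda)=(0,1,0)$. Repeat the following block $J=\lceil\log_2\log n\rceil$ times:

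1. Replace $h$ by $h/2$, and then $\lambda$ by $\lambda/2+h$.
2. Select each vertex with probability $1/(1+n^{s(w+h)})$.
3. If some vertex is selected, replace $w$ by $w+h$.

If $n^{1-s(w+h)}\le J^{-2}$, the selection is empty except with probability $O(J^{-2})$. If $n^{1-s(w+h)}\ge J^2$, it is nonempty except with probability $O(J^{-2})$. By a union bound, the inequalities
$$n^{1-sw}\ge J^{-2},\qquad n^{1-s(w+h)}\le J^2$$
hold initially and after every repetition. At the end, $h=2^{-J}$ and $\lambda=J2^{-J}$. Thus $n^{sh}\le e^2$ and $J/2\le\log\Lambda\le2J$, which gives (10).

The remaining steps use a fixed number of instructions. By (10), a binary sampling logit $-(w-j\lambda)\,s\log n$ gives probability $\Lambda^{j+o(1)}/n$ for each fixed $j$.

**Step 2: Comparing small sets.** Given a feature $g$, attend over $y$ with $U=0$, $W=(1+g)\mathbf 1_{y=z}$ and $V=\mathbf 1_{y=z}$. This computes
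$$\phi(g)=\frac{n^{1+g}}{n^{1+g}+n-1}.$$
The map $g\mapsto\phi(g)-\phi(0)$ preserves signs and fixes zero. For large $n$ its absolute value is at least $\frac16\min(1,|g|\log n)$.

Suppose $\min(|S|,|S'|)\le(\log n)^{31}$. Then $\rho(S)-\rho(S')$ is zero if the sizes agree, and otherwise has absolute value at least $(\log n)^{-63}$. After 64 applications of the map, a nonzero difference has absolute value at least $1/6$. A piecewise-linear threshold now compares $|S|$ with $|S'|$ exactly.

**Step 3: Ordering the vertices.** Sample a set $P$ of *hubs* with probability $\Lambda^{2+o(1)}/n$ per vertex. Then $|P|=\Lambda^{2+o(1)}$, so $|P|/\log n\to\infty$.

Independently sample a graph with edge probability $\Lambda^{10+o(1)}/n$. All its degrees are at most $(\log n)^{31}$. Two given hubs have equal degrees with probability at most $\Lambda^{-5+o(1)}$. All hub degrees are therefore distinct, and Step 2 orders the hubs as $p_0,p_1,\dots$.

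Now toss a fair coin on every pair. Each nonhub $x$ receives the string of coins on $xp_0,xp_1,\dots$. These strings are distinct, because $n^22^{-|P|}\to0$. Their lexicographic order is first-order definable.

**Step 4: Consecutive numbers.** At level $i$, group the nonhubs by their first $i$ bits. The hub $p_i$ represents this level. Let $\ell$ be the last level at which every nonempty group has at least $|P|$ members. This condition is monotone in the level and can be tested by Step 2.

By Chernoff's bound, whenever $n2^{-i}\ge|P|/4$, all $2^i$ groups at level $i$ have size $(1+o(1))n2^{-i}$. The condition defining $\ell$ already fails at the level where $n2^{-i}\in[|P|/4,|P|/2)$. Hence the estimate applies at both $\ell$ and $\ell+1$. All $2^\ell$ groups at level $\ell$ therefore have size $(1+o(1))n2^{-\ell}\le3|P|$.

Let $m$ be the smallest group size, and keep the first $m$ members of each group. Read the prefix of a kept vertex as a binary number $u<2^\ell$, and let $r<m$ be its rank in its group, starting from zero. Number this vertex $u+2^\ell r$. This is a bijection from the kept vertices to $\{0,\dots,N-1\}$, where $N=2^\ell m=(1-o(1))n$.

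The kept set and its numerical order are definable: compare ranks by Step 2, and then compare prefixes. So is the relation $\mathrm{BIT}(x,j)$, which says that binary digit $j$ of $x$ is one:

- For $j<\ell$, the digit is the coin on $xp_j$.
- For $\ell\le j<2\ell$, it is digit $j-\ell$ of the vertex numbered $r$. Here $r<m<2^\ell$.
- All higher digits are zero.

Matching $j$ with $p_j$ or $p_{j-\ell}$, and finding the vertex numbered $r$, requires only size comparisons between intervals in the orders already defined. In each comparison one interval has $O(|P|)$ elements, so Step 2 applies.

**Step 5: The graph.** On $\{0,\dots,N-1\}$, the graphs of addition and multiplication are defined from order and BIT by first-order formulas independent of $N$ (Immerman, 1999, Theorem 1.17). We can therefore define the largest prime $q$ with $q^2<N$. The prime number theorem gives $q=(1-o(1))\sqrt n$.

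Identify the vertex $aq+b$ with $(a,b)$ for $0\le a,b<q$, and leave all other vertices isolated. Join distinct vertices $(a,b)$ and $(a',b')$ when
$$aa'\equiv b+b'\pmod q.$$
This relation is first-order definable. A common neighbor $(x,y)$ of two distinct vertices satisfies $(a-a')x\equiv b-b'$ and $y\equiv ax-b$, so there is at most one. The graph is thus $C_4$-free. Each of its $q^2$ labeled vertices has degree $q-1$ or $q$, giving $(\frac12-o(1))n^{3/2}$ edges.

Finally, copy this relation through one sampling instruction on unordered pairs, with logit $3s\log n$ on edges and $-3s\log n$ on nonedges. This makes the output Boolean and symmetric on every run. On the successful event above, it changes some pair with probability only $O(1/n)$. □
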